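# On the Exact Minimax Rates for Chirp and Doppler Functions with Long Memory Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fixed design regression with Gaussian errors whose covariances are $O(|j|^{-\alpha})$, $0<\alpha<1$, or summable (the case $\alpha=1$). The regression function is a trend of Hall–Kerkyacharian–Picard type plus a bounded number of chirps. The amplitudes and phases are unknown, have smoothness $s>1$, and may behave like $|x-x_0|^{\beta}$ and $|x-x_0|^{-\kappa}$ near unknown points. We construct an estimator from blocks of linked chirplets. It needs the noise parameters and upper bounds for $s$ and for the number of chirps, and it runs in polynomial time when these bounds are fixed. If the spectral density is at least $c|\omega|^{\alpha-1}$, as for fractional Gaussian noise, its risk is minimax up to a constant factor. For such errors, and for loss at the design points, the smooth rate $n^{-2s\alpha/(2s+\alpha)}$ survives exactly when $\kappa<\kappa^*=\beta+\frac12+s(1-\alpha)/\alpha$. In the same setting, every keep-or-kill rule in a compactly supported wavelet basis loses a power of $n$ once $\kappa>\kappa^*/s$. For chirps with frequency of order $n$, no such rule in any fixed orthonormal basis beats $n^{-1/2}$, although the minimax rate is faster when $\alpha>1/2$ and $s$ is large.

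**Short title:** Chirps with Long Memory Data

**Mathematics Subject Classification:** Primary: 62G08; Secondary: 62C20, 62M10

**Keywords:** Adaptive estimation; block thresholding; chirplets; Doppler function; long range dependence; minimax rate

## 1 Introduction

Li and Xiao (2007) studied block thresholded wavelet estimators in the model

$$Y_m=g(x_m)+\varepsilon_m,\qquad x_m=m/n,\quad m=1,\dots,n, \tag{1.1}$$

with stationary Gaussian errors whose covariances are of order $|j|^{-\alpha}$. Extending the work of Hall, Kerkyacharian and Picard (1999), they obtained for $0<\alpha<1$ the rate $n^{-2s\alpha/(2s+\alpha)}$ over a class $\mathcal H$ of functions of smoothness $s$ disturbed by jumps, chirps and Doppler oscillations. This is the rate known for smooth functions (Hall and Hart, 1990; Wang, 1996; Johnstone and Silverman, 1997).

The class $\mathcal H$ is defined by local polynomial approximation, so it admits an oscillation only when wavelets can afford to treat it as roughness. This leaves three questions. Which oscillations are really harmless? What do the others cost? Are wavelets the right tool for them?

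We answer these questions for functions of the form

$$g=g_0+\sum_{k=1}^K a_k\cos(\lambda\varphi_k+\theta_k),\qquad g_0\in\mathcal H, \tag{1.2}$$

where $K$ is fixed. The amplitudes $a_k$ and phases $\varphi_k$ have smoothness $s$ away from unknown singular points, near which they are of order at most $|x-x_0|^\beta$ and $|x-x_0|^{-\kappa}$. The instantaneous frequencies may cross, vanish, or exceed the sampling frequency.

Our upper bounds for Gaussian errors need only a bound on the covariances. Our lower bounds need a lower bound on the spectral density. When both hold, the results are as follows.

* At the design points, we determine the minimax risk up to constants, uniformly in $\lambda\ge1$. For $\lambda=1$ the chirps are harmless if and only if $\kappa<\kappa^*$.
* For $\lambda=1$ we also determine the minimax integrated risk. It has one further term, caused by aliasing.
* At the design points, keep-or-kill wavelet rules already fail when $\kappa>\kappa^*/s$. For some parameters, keep-or-kill rules fail in every orthonormal basis.

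The closest earlier result is due to Candès (2002). For one chirp without singularities in white noise, and for a limited range of smoothness, he came within a logarithmic factor of the minimax rate by thresholding in a data-selected chirplet frame. Goldenshluger and Nemirovski (1997) treated signals such as smoothly modulated sinusoids with unknown constant frequencies. Chen, Cheng and Wu (2014) gave error bounds for well separated components with a trend and dependent errors. The wavelet analysis of oscillating singularities is developed in Jaffard and Meyer (1996). We know of no earlier exact rate for (1.2), even with independent errors.

Our estimator combines known ideas. Chains of chirplets, searched by dynamic programming, were used for detection by Chassande-Mottin and Pai (2006) and by Candès, Charlton and Helgason (2008). The coding of a smooth function by linked, rounded Taylor polynomials goes back to Kolmogorov and Tikhomirov (1959). We select a chain by penalized least squares, as in Birgé and Massart (2001). For dependent errors, the penalty of Caron, Dedecker and Michel (2021) multiplies the logarithm of the number of models by the largest eigenvalue of the whole covariance matrix. With exponentially many chains, this loses a power of $n$ under long memory. We avoid the loss by iterating over all scales the Gaussian block inequality of Li and Xiao (2007, Lemma 4.2).

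Section 2 defines the function classes and the estimator. Section 3 states and discusses the results, and Section 4 proves them.

## 2 Notations and Estimators

The sample size $n$ is a sufficiently large power of 2. We identify a function with its vector of values at the design points when no confusion arises. The Euclidean norm is $|u|$, and $\|u\|_n^2=|u|^2/n$.

Fix $0<\alpha\le1$. The errors are centered and jointly Gaussian, and we use two conditions on them.

**(A1)** For every $N$, the covariance matrix of any $N$ consecutive errors has largest eigenvalue at most $\sigma^2N^{1-\alpha}$.

**(A2)** The errors are stationary, with spectral density at least $c_0|\omega|^{\alpha-1}$ on $[-\pi,\pi]$, where $c_0>0$.

By taking row sums, (A1) holds for $\alpha<1$ whenever the covariances are $O((1+|j|)^{-\alpha})$. It holds with $\alpha=1$ for stationary errors with absolutely summable covariances. Fractional Gaussian noise with Hurst index $1-\alpha/2$ satisfies both conditions, and for $\alpha=1$ this is white noise.

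Fix integers $d\ge2$ and $K\ge1$, and real numbers

$$L\ge1,\quad 1<s\le d,\quad 0\le s_1<s,\quad 0\le\gamma<\frac{2s_1+1}{2s+1},\quad \beta\ge0,\quad\kappa\ge0 .$$

**Definition 2.1** *The class $\mathcal H$ consists of the measurable functions $g_0$ on $[0,1]$ with the following property for each $i\ge0$. On every interval $[j2^{-i},(j+1)2^{-i}]$, the function $g_0$ is uniformly within $L2^{-is_1}$ of a polynomial of degree less than $d$. Except on at most $L2^{i\gamma}$ of these intervals, called bad, the bound improves to $L2^{-is}$.*

For suitable $L$, this contains the class used by Li and Xiao with $s_2=s$.

Put $\nu=\lceil s\rceil-1$. Let $\mathcal S(b,x_0)$ be the set of $\nu$ times differentiable functions $u$ on $[0,1]\setminus\{x_0\}$ such that

$$|u^{(k)}(x)|\le L|x-x_0|^{b-k}\quad(0\le k\le\nu),$$

$$|u^{(\nu)}(x)-u^{(\nu)}(y)|\le L|x-x_0|^{b-s}|x-y|^{s-\nu}\quad\text{when }|x-y|\le|x-x_0|/2 .$$

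**Definition 2.2** *For $\lambda\ge1$, the chirp class $\mathcal C$ consists of the functions $a\cos(\lambda\varphi+\theta)$, set equal to $0$ at $x_0$, where $x_0\in[0,1]$, $\theta\in\mathbb R$, $a\in\mathcal S(\beta,x_0)$ and $\varphi\in\mathcal S(-\kappa,x_0)$. The class $\mathcal G$ consists of all sums of one member of $\mathcal H$ and $K$ members of $\mathcal C$, each with its own singular point.*

Note that $\mathcal C\subset\mathcal G$. The frequency parameter $\lambda$ may depend on $n$.

We now define the estimator. A *cell* of size $N$, where $N$ is a power of 2, is a set $I=\{jN+1,\dots,(j+1)N\}\subset\{1,\dots,n\}$. It has local coordinate $t=m/N-j$ and associated interval $\bar I=[jN/n,(j+1)N/n]$. A *block* $\Gamma$ is a string of $l$ consecutive cells of one size $N$. Its cost is

$$w(\Gamma)=lN^{1-\alpha}+(lN)^{1-\alpha}\log n. \tag{2.1}$$

A *layout* is a partition of $\{1,\dots,n\}$ into blocks, and its cost is the sum of their costs.

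A *vertex* $v$ consists of a cell of some size $N$ and, for each $k\le K$, an integer $1\le M_k\le n$ and a polynomial $q_k$ of degree less than $d$. The coefficients of $q_k$ are integers modulo $M_kN^{d-1}$. Let $V_v$ be the space of vectors supported on the cell that have the form

$$p_0(t)+\sum_{k=1}^Kp_k(t)\cos\big(2\pi q_k(t)/M_k\big),$$

with real polynomials $p_k$ of degree less than $d$. This is well defined because $Nt$ is an integer.

There is an edge from $v$ to $v'$ if the cell of $v'$ is the next cell of the same size, the $M_k$ are unchanged, and

$$q_k'(t)\equiv q_k(t+1)+\Delta_k(t),\qquad k=1,\dots,K, \tag{2.2}$$

where $\Delta_k$ has degree less than $d$ and integer coefficients of absolute value at most $2^d$. Thus each phase must nearly continue the preceding one.

A *model* $\mathfrak m$ is a layout together with a path of vertices through the cells of each block. Its cost $w(\mathfrak m)$ is that of the layout. Let $V_{\mathfrak m}$ be the orthogonal sum of the spaces $V_v$ of its vertices, and let $P_{\mathfrak m}$ be the projection onto $V_{\mathfrak m}$. The estimator is

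$$\hat g=P_{\hat{\mathfrak m}}Y,\qquad \hat{\mathfrak m}\in\arg\min_{\mathfrak m}\big\{|Y-P_{\mathfrak m}Y|^2+C_*\sigma^2w(\mathfrak m)\big\}, \tag{2.3}$$

where $C_*=C_*(\alpha,d,K)$ is specified in Lemma 4.2.

There are at most $2n^{K(d^2+1)+1}$ vertices, and the residual sum of squares is additive over cells. One dynamic program finds the best path of each length from each vertex. A second, over the endpoints of blocks, finds the best layout. So (2.3) takes $n^{O(Kd^2)}$ arithmetic operations.

For integrated loss, let $d'$ be the least power of 2 with $d'\ge d$. For $u\in\mathbb R^n$, define $\mathcal Iu$ on $\bar I$, for each cell $I$ of size $d'$, as the polynomial of degree less than $d'$ that interpolates $u$ at the design points of $I$.

The letters $c$ and $C$ denote positive constants that may depend on the fixed parameters, but never on $n$, $\lambda$ or $g$. The same holds for the constants implied by $\asymp$.

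## 3 Main results and discussions

Define

$$\rho_n=\int_0^1R(z)\,dz,\qquad R(z)=\min\Big\{z^{2\beta},\ \big(\lambda z^{\beta-\kappa-s}n^{-s}\big)^{2\alpha/(2s+\alpha)}\Big\}. \tag{3.1}$$

In the lower bounds, $\inf_{\tilde g}$ is over all estimators.

**Theorem 3.1** *Let $\lambda\ge1$.*

*(i) Under (A1), $\ \sup_{g\in\mathcal G}E\|\hat g-g\|_n^2\le C\rho_n$.*

*(ii) Under (A2), $\ \inf_{\tilde g}\sup_{g\in\mathcal C}E\|\tilde g-g\|_n^2\ge c\rho_n$.*

The integral (3.1) is elementary. Put $\kappa^*=\beta+\frac12+s(1-\alpha)/\alpha$. For $\lambda=1$,

$$\rho_n\asymp\begin{cases}n^{-2s\alpha/(2s+\alpha)},&\kappa<\kappa^*,\\[2pt] n^{-2s\alpha/(2s+\alpha)}\log n,&\kappa=\kappa^*,\\[2pt] n^{-\alpha(2\beta+1)/(2\beta+\alpha+\alpha\kappa/s)},&\kappa>\kappa^*.\end{cases} \tag{3.2}$$

For $\beta=\kappa=0$ and $1\le\lambda\le n^s$,

$$\rho_n\asymp(\lambda n^{-s})^{2\alpha/(2s+\alpha)}. \tag{3.3}$$

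**Theorem 3.2** *Let $\lambda=1$ and $\bar\rho_n=\rho_n+n^{-(2\beta+1)/(\kappa+1)}$.*

*(i) Under (A1), $\ \sup_{g\in\mathcal G}E\int_0^1(\mathcal I\hat g-g)^2\le C\bar\rho_n$.*

*(ii) Under (A2), $\ \inf_{\tilde g}\sup_{g\in\mathcal C}E\int_0^1(\tilde g-g)^2\ge c\bar\rho_n$.*

Given a finite set $\mathcal D$ of unit vectors in $\mathbb R^n$, a *keep-or-kill rule in $\mathcal D$* is an estimator $\tilde g=\sum_{e\in\hat{\mathcal D}}\langle Y,e\rangle e$, where $\hat{\mathcal D}$ is an orthonormal subset of $\mathcal D$ chosen from the data in any way. This includes hard thresholding, best basis selection followed by hard thresholding, and the discrete form of the estimator of Li and Xiao with any block length and thresholds.

Call an orthonormal basis *local* if, for all $N,N'\ge1$, any $N$ consecutive indices meet the supports of at most $C(N/N'+\log n)$ basis vectors that are not supported on $N'$ consecutive indices. Discrete wavelet bases with a fixed finite filter are local.

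**Theorem 3.3** *Assume (A2). Let $z\le1/2$ be a negative power of 2, and let $(\log n)^2\le\Lambda\le\min(\lambda z^{-\kappa},nz)$.*

*(i) Every keep-or-kill rule in a local basis satisfies*

$$\sup_{g\in\mathcal C}E\|\tilde g-g\|_n^2\ge cz\min\Big\{z^{2\beta},\Big(\frac{\Lambda}{nz}\Big)^\alpha\Big\}.$$

*(ii) Every keep-or-kill rule in a union of $J$ arbitrary orthonormal bases satisfies*

$$\sup_{g\in\mathcal C}E\|\tilde g-g\|_n^2\ge cz\min\Big\{z^{2\beta},\frac1{J^2\sqrt\Lambda}\Big(\frac{\Lambda}{nz}\Big)^\alpha\Big\}.$$

*The constant $c$ does not depend on $z$, $\Lambda$ or $J$.*

In the following remarks both (A1) and (A2) are assumed.

**Remark 3.1** Let $\lambda=1$ and $\kappa>0$. Taking $z\asymp n^{-\alpha/(2\beta+\alpha+\alpha\kappa)}$ and $\Lambda\asymp z^{-\kappa}$ in Theorem 3.3(i) shows that keep-or-kill wavelet rules have maximal risk at least

$$c\,n^{-\alpha(2\beta+1)/(2\beta+\alpha+\alpha\kappa)}.$$

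This is the last line of (3.2) with $\kappa$ in place of $\kappa/s$. These rules therefore lose a power of $n$ whenever $\kappa>\kappa^*/s$.

The standard Doppler singularity $x^{1/2}\sin(1/x)$ has $\beta=1/2$ and $\kappa=1$. With independent errors its class is exactly critical. The minimax rate is $n^{-2s/(2s+1)}\log n$ in both losses, while these wavelet rules cannot beat $n^{-2/3}$ at the design points. For $\alpha<1$ the logarithm disappears and the minimax rate is the smooth one.

**Remark 3.2** Let $\beta=\kappa=0$ and $\lambda=n$. By (3.3), the minimax rate at the design points is $n^{-2(s-1)\alpha/(2s+\alpha)}$. For $\alpha=1$ this is the rate that Candès (2002) attained up to a logarithm.

Now take $z=1/2$ and $\Lambda=n/2$ in Theorem 3.3. Keep-or-kill wavelet rules are not even uniformly consistent, and keep-or-kill rules in $J$ bases have maximal risk at least $cJ^{-2}n^{-1/2}$. If $\alpha(4s-5)>2s$, which for independent errors means $s>5/2$, every union of $n^{o(1)}$ bases loses a power of $n$. This applies to wavelet packet libraries. The factor $\sqrt\Lambda$ in part (ii) is the scaling familiar from wave atoms (Demanet and Ying, 2007).

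**Remark 3.3** The threshold $\kappa^*$ is not an artifact of slowly oscillating members of $\mathcal C$. For $\kappa>0$, consider the subclass with $x_0=0$, known amplitude $c_1x^\beta$, and $|\varphi'(x)|\ge c_2x^{-\kappa-1}$, where $c_1,c_2$ are small. Section 4 proves two facts about it. If $\alpha=1$, the lower bound $c\rho_n$ still holds. For every $\alpha$, if $\lambda=1$ and $\kappa>\kappa^*$, its minimax risk exceeds the smooth rate by a power of $n$. We do not determine its exact rate when $\alpha<1$ and $\kappa>\kappa^*$.

**Remark 3.4** The first term of (2.1) dominates exactly when $l\ge(\log n)^{1/\alpha}$, which is essentially the block length of Li and Xiao. Here the second term pays for finding a chirp at the start of a block. Following it afterwards costs only a constant multiple of the variance bound for a single coefficient per cell.

**Remark 3.5** The estimator uses only $\alpha,\sigma,d$ and $K$. It adapts to $s,s_1,\gamma,\beta,\kappa,\lambda,L$ and the singular points. Like Li and Xiao, we treat the noise parameters as known. Their borderline case, with covariances of order $1/|j|$, is not covered by our case $\alpha=1$. The exponent in the running time is large, and we make no claim of practical speed.

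## 4 Proofs

For $0<z\le1$ put

$$A_z=z^\beta,\quad B_z=\lambda z^{-\kappa-s},\quad h_z=(A_z^2B_z^2n^\alpha)^{-1/(2s+\alpha)},\quad\delta_z=\min(1,B_zh_z^s).$$

Then $A_z^2B_z^2h_z^{2s}=(nh_z)^{-\alpha}$, so

$$R(z)=A_z^2\delta_z^2=\min\{A_z^2,(nh_z)^{-\alpha}\}\le1. \tag{4.1}$$

The function $R$ changes by a bounded factor when $z$ changes by a bounded factor. Hence

$$\rho_n\asymp\sum_{z=1/2,1/4,\dots}zR(z),\qquad \rho_n\ge cn^{-2s\alpha/(2s+\alpha)}. \tag{4.2}$$

In particular $n^{-\alpha}(\log n)^2=o(\rho_n)$, uniformly in $\lambda$.

We use Borell's inequality (Adler and Taylor, 2007, Theorem 2.1.1). If $S$ is the almost surely finite supremum of a centered Gaussian process with variances at most $\tau^2$, then $P(S>ES+u)\le e^{-u^2/(2\tau^2)}$ for $u>0$. Given $r$ such suprema, put $Z=\max_{j\le r}(S_j-ES_j)_+/\tau_j$. Integrating the union bound gives

$$E(Z^2-2\log r')_+\le2r/r'\qquad(r'\ge1). \tag{4.3}$$

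The key estimate is the following lemma, whose proof is given at the end of the section.

**Lemma 4.1** *Assume (A1). To each vertex $v$ attach a nonrandom space $W_v$ of vectors supported on its cell, of dimension at most $(K+1)d+1$. For $v$ with cell size $N$, let*

$$S(v,l)=\max\Big(\sum_b|P_{W_{v_b}}\varepsilon|^2\Big)^{1/2},$$

*where the maximum is over paths $(v_b)$ that start at $v$ and have at most $l$ vertices. Then*

$$ES(v,l)\le C_1\sigma(lN^{1-\alpha})^{1/2},\qquad C_1=C_1(\alpha,d,K).$$

The variable $S(v,l)$ is a supremum of $\langle\varepsilon,u\rangle$ over unit vectors supported on at most $lN$ consecutive indices. By (A1), Borell's inequality applies to it with

$$\tau^2=\sigma^2(lN)^{1-\alpha}. \tag{4.4}$$

**Lemma 4.2** *Assume (A1), and put $C_2=2K(d^2+1)+8$ and $C_*=4\max(C_1^2,C_2)$. For every $g$, every model $\mathfrak m$ and every $u\in V_{\mathfrak m}$,*

$$E|\hat g-g|^2\le2|u-g|^2+2C_*\sigma^2w(\mathfrak m)+16\sigma^2 .$$

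*Proof.* By (2.3),

$$|\hat g-g|^2\le|u-g|^2+2\langle\varepsilon,\hat g-g\rangle-2\langle\varepsilon,u-g\rangle+C_*\sigma^2\big(w(\mathfrak m)-w(\hat{\mathfrak m})\big). \tag{4.5}$$

Let $W_v$ be spanned by $V_v$ and the restriction of $g$ to the cell of $v$. On each selected cell, $\hat g-g$ lies in the corresponding $W_v$. Therefore

$$2\langle\varepsilon,\hat g-g\rangle\le\tfrac12|\hat g-g|^2+2\sum_\Gamma S(v_\Gamma,l_\Gamma)^2,$$

where $\Gamma$ runs over the selected blocks, with first vertex $v_\Gamma$ and $l_\Gamma$ cells.

There are $r\le2n^{K(d^2+1)+2}$ pairs $(v,l)$ with $l\le n$. Form $Z$ from these pairs using (4.4), and take $r'=nr$, so that $2\log r'\le C_2\log n$. By Lemma 4.1,

$$S(v,l)^2\le2C_1^2\sigma^2lN^{1-\alpha}+2\sigma^2(lN)^{1-\alpha}Z^2 .$$

The numbers $(lN)^{1-\alpha}$ sum to at most $n$ over any layout. Hence

$$2\sum_\Gamma S(v_\Gamma,l_\Gamma)^2\le C_*\sigma^2w(\hat{\mathfrak m})+4\sigma^2n(Z^2-2\log r')_+ .$$

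Insert this in (4.5), take expectations, and use (4.3). ∎

A layout is *finer* than another if each of its cells lies in a cell, and each of its blocks in a block, of the other.

Two layouts have a common refinement whose cost is at most the sum of their costs. To construct it, take the nonempty intersections of their blocks, and use the smaller of the two cell sizes in each. Every new cell is an old cell, which bounds the first terms of (2.1). Every new block shares its left endpoint with an old block containing it. Distinct new blocks give distinct old blocks, which bounds the second terms.

**Lemma 4.3** *(a) For $g_0\in\mathcal H$ there are a layout of cost at most $Cn\rho_n$ and a vector $u$, polynomial of degree less than $d$ on each cell, with $|g_0-u|^2\le Cn\rho_n$.*

*(b) For $g\in\mathcal C$ there is a layout of cost at most $Cn\rho_n$ such that every finer layout admits a vector $u$ with $|g-u|^2\le Cn\rho_n$ of the following form. On each cell $u=p(t)\cos(2\pi q(t)/M)$, with $p,q,M$ as in Section 2. Along each block, $M$ is constant and the polynomials $q$ satisfy (2.2).*

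*Proof of (a).* Choose $i_s\le i_*\le\log_2n$ with $2^{i_s}\asymp n^{\alpha/(2s+\alpha)}$ and $2^{i_*}\asymp n^{\alpha/(2s_1+\alpha)}$. Start from the intervals of length $2^{-i_s}$, and repeatedly halve every bad interval of length greater than $2^{-i_*}$. Group the unsplit initial cells into maximal strings, of which there are at most $L2^{i_s\gamma}+1$. Make every other cell a block by itself.

There are at most $2L2^{i\gamma}$ cells of length $2^{-i}$ for $i>i_s$, and bad cells remain only at level $i_*$. The approximation error divided by $n$ is thus at most

$$C2^{-2si_s}+C2^{-i_*(2s_1+1-\gamma)}.$$

Using concavity of $x^{1-\alpha}$ for the strings, the cost divided by $n$ is at most

$$Cn^{-\alpha}\Big\{2^{i_s\alpha}+2^{i_s\gamma\alpha}\log n+\big(1+2^{i_*(\gamma+\alpha-1)}\big)(\log n)^2\Big\}.$$

Both $2^{-i_*(2s_1+1-\gamma)}$ and $n^{-\alpha}2^{i_*(\gamma+\alpha-1)}$ are of order $n^{-\alpha(2s_1+1-\gamma)/(2s_1+\alpha)}$. Moreover $\gamma<1$, and

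$$2s_1+1-\gamma>2s\,\frac{2s_1+1}{2s+1}\ge2s\,\frac{2s_1+\alpha}{2s+\alpha}.$$

So all terms are $O(n^{-2s\alpha/(2s+\alpha)})$, and (4.2) proves (a).

*Proof of (b).* Call a cell $I$ far if the distance from $\bar I$ to $x_0$ is at least twice the length of $\bar I$. The maximal far cells cover all but at most six indices. Make each remaining index a block, and approximate $g$ there by zero.

If a maximal far cell $W$ has $\bar W$ of length $z$, its parent is not far, so $2z\le|x-x_0|\le6z$ on $\bar W$. There are at most eight such cells for each $z$. Each $W$ will be one block, so the second terms of (2.1) total at most $Cn^{1-\alpha}(\log n)^2$.

If $L\delta_z\ge1$, keep $W$ as a single cell and take $p=q=0$, $M=1$ on all its subcells. The squared error is at most $CnzA_z^2\le CnzR(z)$, and the first term of (2.1) is at most $n^{1-\alpha}$.

If $L\delta_z<1$, then $\delta_z=B_zh_z^s$ and $R(z)=(nh_z)^{-\alpha}<1$, so $h_z>1/n$. Divide $W$ into cells whose length $h$ is the largest power of 2 not exceeding $\min(h_z,z)$. The first term of (2.1) is

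$$nz(nh)^{-\alpha}\le2nzR(z)+n^{1-\alpha}.$$

Consider a block of a finer layout inside $W$, with cells of length $h'\le h$ and left endpoints $y_b$. Write $\Phi=\lambda\varphi+\theta$, and let $F_b(t)$ be the Taylor polynomial of degree $\nu$ of $\Phi(y_b+h't)$ at $t=0$. The Hölder constant of $\Phi^{(\nu)}$ on $\bar W$ is at most $LB_z$. Taylor's formula, applied to $\Phi$ and its derivatives, gives two bounds:

* $|\Phi(y_b+h't)-F_b(t)|\le L\delta_z$ for $0\le t\le1$;
* every coefficient of $F_{b+1}(t)-F_b(t+1)$ is at most $L\delta_z$ in absolute value.

Put $M=\min(n,\lfloor1/(L\delta_z)\rfloor)$, and obtain $q_b$ by rounding the coefficients of $MF_b/(2\pi)$. The coefficients of $q_{b+1}(t)-q_b(t+1)$ are bounded by $1/(2\pi)+1/2+2^{d-2}\le2^d$. So (2.2) holds.

On each cell, $2\pi q_b/M$ differs from $\Phi$ by at most $L\delta_z+\pi d/M\le C(\delta_z+1/n)$. The amplitude differs from its Taylor polynomial $p_b$ by at most $CA_z(h/z)^s\le CA_z\delta_z$. The squared error on $W$ is therefore at most $Cnz(R(z)+n^{-2})$. Summing over $W$ and using (4.2) proves (b). ∎

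**Proof of Theorem 3.1(i).** Apply Lemma 4.3 to the $K+1$ summands of $g$, and take the common refinement of their layouts. Its cost is at most $Cn\rho_n$. On each block, use the polynomials supplied for the $k$th chirp as the $q_k$. This defines a model whose space contains the sum $u$ of the $K+1$ approximations, and $|g-u|^2\le Cn\rho_n$. Lemma 4.2 completes the proof. ∎

We turn to the lower bounds. Extend $u\in\mathbb R^n$ by zero to $\mathbb Z$, and let $\nabla u$ be its sequence of first differences. Write $\Sigma$ for the covariance matrix of $\varepsilon$, and put $\sigma_e^2=e^\top\Sigma e$.

**Lemma 4.4** *Under (A2), for all $u,e\in\mathbb R^n$,*

$$\langle u,e\rangle^2\le C|u|^{1+\alpha}|\nabla u|^{1-\alpha}\sigma_e^2,\qquad u^\top\Sigma^{-1}u\le C|u|^{1+\alpha}|\nabla u|^{1-\alpha}.$$

*Proof.* Parseval's identity, the Cauchy–Schwarz inequality and (A2) give

$$\langle u,e\rangle^2\le C\sigma_e^2\int_{-\pi}^\pi|\hat u(\omega)|^2|\omega|^{1-\alpha}\,d\omega .$$

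By Hölder's inequality, the integral is at most $(\int|\hat u|^2)^{(1+\alpha)/2}(\int\omega^2|\hat u|^2)^{(1-\alpha)/2}$. Since $|\omega|\le\frac\pi2|1-e^{i\omega}|$, the first claim follows. The matrix $\Sigma$ is nonsingular by (A2), and $e=\Sigma^{-1}u$ gives the second claim. ∎

From now on $x_0=0$. Fix a smooth function $0\le\psi\le1$ with compact support in $(0,1)$ and $\psi=1$ on $[1/4,3/4]$.

**Proof of Theorem 3.1(ii) and Remark 3.3.** We use Assouad's argument, for both losses at once. Take $a=c_1x^\beta\in\mathcal S(\beta,0)$ and a base phase $\varphi_0$ with $2\varphi_0\in\mathcal S(-\kappa,0)$.

Discard the dyadic $z\le1/2$ for which $z<4/n$ or $h_z>z$. By (4.1), they contribute $O(n^{-\alpha}\log n)=o(\rho_n)$ to the sum in (4.2). For any other $z$, let $h$ be the least power of 2 with $h\ge\max(h_z,4/n)$. Then

$$h\le z,\qquad\delta_z\le B_zh^s,\qquad R(z)(nh)^\alpha\le4. \tag{4.6}$$

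Call such a $z$ *usable* if $\alpha=1$, or if $h\lambda|\varphi_0'|\le1$ on $[z,2z]$.

For each usable $z$, divide $[z,2z]$ into intervals $I$ of length $h$. Let $\psi_I$ be $\psi$ rescaled to $I$, and put $\delta_I=\delta_z$. For signs $\tau_I=\pm1$, define

$$g_\tau=a\cos\Big(\lambda\varphi_0+\theta+c_3\sum_I\tau_I\delta_I\psi_I\Big).$$

By (4.6), the $k$th derivative of $\delta_I\psi_I/\lambda$ is at most $Cz^{-\kappa-k}$ for $k\le\nu$. Its $\nu$th derivative has Hölder constant at most $Cz^{-\kappa-s}$. The supports are disjoint, so $g_\tau\in\mathcal C$ for small $c_3$.

Changing one sign changes $g_\tau$ by plus or minus

$$u_I=2a\sin(\lambda\varphi_0+\theta)\sin(c_3\delta_I\psi_I).$$

We have $|u_I|^2\le CR(z)nh$. If $\alpha<1$, usability shows that $u_I$ has Lipschitz constant at most $CA_z\delta_z/h$, whence $|\nabla u_I|^2\le CR(z)/(nh)$. For every $\alpha$, Lemma 4.4 and (4.6) now give $u_I^\top\Sigma^{-1}u_I\le C$. The two Gaussian densities $f_+,f_-$ of the data therefore satisfy $\int\min(f_+,f_-)\ge c$.

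Let $\|\cdot\|$ be either $\|\cdot\|_n$ or the $L^2[0,1]$ norm. For any estimator, the risk on $I$, averaged over the two values of $\tau_I$, is at least $\frac14\|u_I\|^2\int\min(f_+,f_-)$. Averaging over all signs, the minimax risk is at least $c\sum_I\|u_I\|^2$.

The values of $\|u_I\|^2$ for $\theta=0$ and $\theta=\pi/2$ add up to at least $chR(z)$, since $nh\ge4$. So, in both losses, the minimax risk is at least

$$c\sum_{z\text{ usable}}zR(z). \tag{4.7}$$

For $\varphi_0=0$, every $z$ not discarded is usable. This proves Theorem 3.1(ii).

For Remark 3.3, take $\varphi_0=c_1x^{-\kappa}$. For small $c_3$, all the perturbed phases have derivative at least $c_2x^{-\kappa-1}$ in absolute value. If $\alpha=1$, (4.7) is again of order $\rho_n$. If $\lambda=1$, take $z\asymp n^{-\eta}$ with $\eta>0$ small. Then $h_z=n^{-\alpha/(2s+\alpha)+O(\eta)}$, so $z$ is usable and $\delta_z<1$. Its contribution is

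$$zR(z)=n^{-2s\alpha/(2s+\alpha)}z^{-2\alpha(\kappa-\kappa^*)/(2s+\alpha)},$$

which exceeds the smooth rate by a power of $n$ when $\kappa>\kappa^*$. ∎

**Proof of Theorem 3.2.** *Upper bound.* On a cell $I$ of size $d'$, we have $\sup_{\bar I}|\mathcal Iu|\le C\max_I|u_m|$. Hence $\int(\mathcal Iu)^2\le C\|u\|_n^2$, and by Theorem 3.1 it suffices to bound $\int(\mathcal Ig-g)^2$. On $\bar I$, the interpolation error is at most $C$ times the uniform distance to the polynomials of degree less than $d$.

For $g_0$ this gives $C(n^{-2s}+n^{-(2s_1+1-\gamma)})$. This is at most $C\rho_n$, since $2s_1+1-\gamma>2s/(2s+1)\ge 2s\alpha/(2s+\alpha)$.

For a chirp, the cells within distance $2d'n^{-1/(\kappa+1)}$ of its singular point contribute at most $Cn^{-(2\beta+1)/(\kappa+1)}$. On a cell at a greater distance $z$, measure length in units of $z^{\kappa+1}$. The derivatives of the phase of orders $1,\dots,\nu$, and the Hölder constant of the last one, are then bounded. So the rescaled chirp has $C^s$ norm at most $Cz^\beta$, and its interpolation error is at most $Cz^\beta(nz^{\kappa+1})^{-s}$. Squaring and integrating gives

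$$C\big(n^{-(2\beta+1)/(\kappa+1)}+n^{-2s}\log n\big)\le C\bar\rho_n .$$

*Lower bound.* The term $\rho_n$ follows from (4.7), and it dominates if $\kappa=0$. For $\kappa>0$, let $z=c_4n^{-1/(\kappa+1)}$ and put

$$a(x)=c_4z^\beta\psi(x/z-1),\qquad\varphi(x)=2\pi nx\,\chi(x/z).$$

Here $\chi$ is smooth, equals 1 on $[1,2]$, and is supported in $[1/2,3]$. For small $c_4$, the functions $\pm a\sin\varphi$ belong to $\mathcal C$. They vanish at every design point, so they generate the same data distribution. Since $nz\to\infty$, their squared $L^2$ distance is at least $cz^{2\beta+1}$. ∎

**Proof of Theorem 3.3.** Put $N=nz$ and $t=x/z-1$. For $0<A\le z^\beta$, consider the random function

$$g(x)=c_5A\,\psi(t)\cos\big(\theta+c_5\Lambda(Ut+Vt^2)\big).$$

Here $\theta$ is uniform on $[0,2\pi]$, and $U,V$ have the triangular density on $[-1,1]$. They are independent of each other and of the errors. After multiplying the polynomial phase by $\chi(x/z)$, which does not change $g$, we see that $g\in\mathcal C$ for small $c_5$.

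Write $\mathcal E=A^2N$. Then $E|g|^2\asymp\mathcal E$, and each entry of $\nabla g$ is at most $CA\Lambda/N$ in absolute value. We claim that for every $e\in\mathbb R^n$,

$$E\langle g,e\rangle^2\le C\mathcal E\Lambda^{-1}|e|^2,\qquad E\langle g,e\rangle^4\le C\mathcal E^2\Lambda^{-3/2}|e|^4. \tag{4.8}$$

The proof is the classical fourth moment argument of Fourier restriction theory (see Zygmund, 1974). Replace the cosine by the complex exponential, which can only increase $|\langle g,e\rangle|$, and expand the moments. The characteristic function of $c_5U$ is bounded by $CH(y)$, where $H(y)=(1+y^2)^{-1}$. The values of $t$ lie in the grid $\mathbb Z/N$. Since $\Lambda\le N$, uniformly in $y$,

$$\sum_{p\in\mathbb Z/N}H(\Lambda p-y)\le\frac{CN}\Lambda,\qquad\sum_{q\in\mathbb Z/N}H(\Lambda q^2/2-y)\le\frac{CN}{\sqrt\Lambda}. \tag{4.9}$$

The second bound holds because $\Lambda q^2/2$ lies in a given unit interval for at most $CN/\sqrt\Lambda$ grid points.

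The first bound in (4.9) and the row sum bound for a symmetric matrix give the second moment in (4.8). For the fourth moment, apply the row sum bound to the matrix indexed by pairs, with entries

$$H\big(\Lambda(t_3+t_4-t_1-t_2)\big)\,H\big(\Lambda(t_3^2+t_4^2-t_1^2-t_2^2)\big).$$

Put $p=t_3+t_4$ and $q=t_3-t_4$, so that $t_3^2+t_4^2=(p^2+q^2)/2$. Summing first over $q$ and then over $p$, each row sum is at most $CN^2\Lambda^{-3/2}$. This proves (4.8).

With $\zeta_e=\langle\varepsilon,e\rangle$, any keep-or-kill rule satisfies

$$|\tilde g-g|^2=|g|^2-\sum_{e\in\hat{\mathcal D}}\big(\langle g,e\rangle^2-\zeta_e^2\big). \tag{4.10}$$

Also, for any real $b$,

$$E(b^2-\zeta_e^2)_+\le b^2P(|\zeta_e|\le|b|)\le|b|^3/\sigma_e. \tag{4.11}$$

In each part we choose $A$ so that the sum in (4.10) has expectation at most $\frac12E|g|^2$. The maximal risk is then at least $c\mathcal E/n=czA^2$.

*Part (i).* Let $N'=\lceil TN/\Lambda\rceil$, where $T$ is a large constant. By locality and (4.8), the basis vectors not supported on $N'$ consecutive indices contribute at most

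$$C\mathcal E\big(1/T+(\log n)/\Lambda\big)\le\tfrac14E|g|^2 .$$

For any other basis vector $e$, multiply $g$ by a trapezoidal cutoff that equals 1 on $N'$ consecutive indices supporting $e$ and falls to zero over $N'$ indices on each side. The product $u$ has $\langle u,e\rangle=\langle g,e\rangle$, $|u|^2\le CA^2N'$ and $|\nabla u|^2\le C_TA^2/N'$. Lemma 4.4 gives

$$|\langle g,e\rangle|/\sigma_e\le C_TA(N/\Lambda)^{\alpha/2}.$$

By (4.11), these vectors contribute at most $C_TA(N/\Lambda)^{\alpha/2}E|g|^2$. It suffices to take $A^2=c\min\{z^{2\beta},(\Lambda/N)^\alpha\}$.

*Part (ii).* On vectors supported in $\{N+1,\dots,2N\}$, the quadratic form $|\nabla u|^2$ has eigenvalues

$$4\sin^2\frac{\pi k}{2(N+1)}\ge\Big(\frac kN\Big)^2,\qquad k=1,\dots,N.$$

Let $\mu=T\Lambda/N$, and let $Q$ project onto the eigenvectors with eigenvalue at most $\mu^2$. Then $Q$ has rank at most $T\Lambda$, and $|g-Qg|^2\le|\nabla g|^2/\mu^2\le C\mathcal E/T^2$. Lemma 4.4 with $u=Qe$ gives $|Qe|\le C\mu^{(1-\alpha)/2}\sigma_e$.

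By Bessel's inequality, the sum in (4.10) is at most

$$2|g-Qg|^2+\sum_{e\in\mathcal D}\big(2\langle g,Qe\rangle^2-\zeta_e^2\big)_+ .$$

Fix $T$ so that the first term is at most $\frac14E|g|^2$. By (4.8) and the Cauchy–Schwarz inequality,

$$E|\langle g,Qe\rangle|^3\le C\mathcal E^{3/2}\Lambda^{-5/4}|Qe|^3.$$

Also $\sum_{e\in\mathcal D}|Qe|^2\le JT\Lambda$. By (4.11), the second term has expectation at most

$$CJ\,\mathcal E^{3/2}\Lambda^{-1/4}(\Lambda/N)^{(1-\alpha)/2}=C\mathcal E\cdot JA\Lambda^{1/4}(N/\Lambda)^{\alpha/2}.$$

It suffices to take $A^2=c\min\{z^{2\beta},J^{-2}\Lambda^{-1/2}(\Lambda/N)^\alpha\}$. ∎

It remains to prove Lemma 4.1. The point is that exponentially many paths leave a vertex, but they reach only polynomially many endpoints.

**Proof of Lemma 4.1.** Fix the cell size $N$. By (2.2), after $l$ steps a polynomial $q(t)$ has become

$$q(t+l)+\sum_{b=1}^l\Delta_b(t+l-b).$$

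The coefficients of the sum are integers bounded by $d2^dl^d$. So the number of vertices reachable from a given vertex in exactly $l$ steps is at most

$$r_l=(d2^{d+1}l^d+1)^{dK}.$$

This bound does not involve $n$.

Let $\mu_l=\max_v(ES(v,l)^2)^{1/2}$, where $v$ runs over the vertices with cell size $N$. Splitting a path after its first $l$ vertices gives

$$S(v,2l)^2\le S(v,l)^2+\max_{v'}S(v',l)^2 .$$

The maximum is over at most $r_l$ vertices, and is zero if there are none. By (4.3) with $r'=r_l$, and by (4.4),

$$\Big(E\max_{v'}S(v',l)^2\Big)^{1/2}\le\mu_l+\eta_l,\qquad\eta_l=\sigma(lN)^{(1-\alpha)/2}(2\log r_l+2)^{1/2}.$$

Thus $\mu_{2l}\le\sqrt2(\mu_l+\eta_l)$, that is,

$$\frac{\mu_{2l}}{\sqrt{2l}}\le\frac{\mu_l}{\sqrt l}+\sigma N^{(1-\alpha)/2}\,l^{-\alpha/2}(2\log r_l+2)^{1/2}.$$

Since $\alpha>0$, the series $\sum l^{-\alpha/2}(2\log r_l+2)^{1/2}$ over $l=1,2,4,\dots$ converges. By (A1), $\mu_1^2\le((K+1)d+1)\sigma^2N^{1-\alpha}$. Hence

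$$\mu_l\le C(\alpha,d,K)\,\sigma(lN^{1-\alpha})^{1/2}$$

for all powers of 2. Monotonicity in $l$ extends the bound to every $l$, at the cost of a factor $\sqrt2$. ∎

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry.* Springer, New York.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

Candès, E. J. (2002). Multiscale chirplets and near-optimal recovery of chirps. Technical report.

Candès, E. J., Charlton, P. R. and Helgason, H. (2008). Detecting highly oscillatory signals by chirplet path pursuit. *Appl. Comput. Harmon. Anal.* **24**, 14–40.

Caron, E., Dedecker, J. and Michel, B. (2021). Gaussian linear model selection in a dependent context. *Electron. J. Statist.* **15**; arXiv:2005.01058.

Chassande-Mottin, É. and Pai, A. (2006). Best chirplet chain: near-optimal detection of gravitational wave chirps. *Phys. Rev. D* **73**, 042003.

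Chen, Y.-C., Cheng, M.-Y. and Wu, H.-T. (2014). Non-parametric and adaptive modelling of dynamic periodicity and trend with heteroscedastic and dependent errors. *J. Roy. Statist. Soc. Ser. B* **76**, 651–682.

Demanet, L. and Ying, L. (2007). Wave atoms and sparsity of oscillatory patterns. *Appl. Comput. Harmon. Anal.* **23**, 368–387.

Goldenshluger, A. and Nemirovski, A. (1997). Adaptive de-noising of signals satisfying differential inequalities. *IEEE Trans. Inform. Theory* **43**, 872–889.

Hall, P. and Hart, J. D. (1990). Nonparametric regression with long-range dependence. *Stochastic Process. Appl.* **36**, 339–351.

Hall, P., Kerkyacharian, G. and Picard, D. (1999). On the minimax optimality of block thresholded wavelet estimators. *Statistica Sinica* **9**, 33–50.

Jaffard, S. and Meyer, Y. (1996). Wavelet methods for pointwise regularity and local oscillations of functions. *Mem. Amer. Math. Soc.* **123**, no. 587.

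Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc. Ser. B* **59**, 319–351.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14**(2), 3–86.

Li, L. and Xiao, Y. (2007). On the minimax optimality of block thresholded wavelet estimators with long memory data. *J. Statist. Plann. Inference* **137**, 2850–2869.

Wang, Y. (1996). Function estimation via wavelet shrinkage for long-memory data. *Ann. Statist.* **24**, 466–484.

Zygmund, A. (1974). On Fourier coefficients and transforms of functions of two variables. *Studia Math.* **50**, 189–201.
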